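\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\uin}{u^{\mathrm{in}}}
\newcommand{\uout}{u^{\mathrm{out}}}
\newcommand{\hJ}{\widehat J}
\newcommand{\calL}{\mathcal L}
\newcommand{\calM}{\mathcal M}
\newcommand{\calN}{\mathcal N}
\newcommand{\calR}{\mathcal R}

\title{Sharp Regret Asymptotics for the Multi-Secretary Problem\\ via Two-Sided Bellman Certificates}
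\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the optimal additive regret in the multi-secretary problem when the value distribution has a gap in its support. Zhang recently proved that, for a mixture of two separated uniform distributions at the critical capacity, this regret is $\Omega((\log T)^2)$, which matches earlier upper bounds up to a constant factor. We determine the regret up to an \emph{additive} error of $O(\log\log T)$. The result is uniform over all capacities and holds for every density that is positive and $C^2$ on two separated compact intervals. At the critical capacity it gives the exact coefficient of $(\log T)^2$ and of the next four terms. The second term has order $(\log T)^{4/3}$ and is governed by the first zero of the Airy function. The critical capacity is not the worst one: the regret peaks about $\frac12\sqrt{\log T}$ standard deviations away from it. The proof constructs upper and lower Bellman certificates from one approximate solution of a free-boundary problem.
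\end{abstract}

\section{Introduction}\label{sec:intro}

In the multi-secretary problem, $T$ independent values with a known distribution $F$ arrive one at a time. Each must be taken or discarded on arrival, and no more than $k$ may be taken. A prophet who sees the whole sequence takes the $k$ largest. We write $\Reg(T,k;F)$ for the amount by which the prophet's expected total exceeds that of the best online policy.

The growth rate of this quantity is known in the standard cases. It is bounded for finitely supported $F$ \citep{AG}, and it has order $\log T$ for the uniform distribution when $k$ is a fixed fraction of $T$ \citep{Lueker,Bray}. When the support has a gap and the density is bounded above and below on the support, \citet{BKK} and \citet{JMZ} prove upper bounds of order $(\log T)^2$.

\citet{Zhang} shows that this order is attained. The main theorem of that paper gives $\Reg(T,\lfloor qT\rfloor;F)\ge c(\log T)^2$ for a mixture of two separated uniform distributions, where $q$ is the mass of the upper component and $c>0$ is unspecified. To our knowledge, it was not known whether the regret divided by $(\log T)^2$ converges.

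Our main result, Theorem~\ref{thm:main}, is a formula for $\Reg(T,k;F)$ with error $O(\log\log T)$, valid for every $k$. Let $F$ have a positive $C^2$ density $f$ on $[a_1,b_1]\cup[a_2,b_2]$, and put
\begin{equation}\label{eq:constants}
p:=1-q,\qquad \sigma^2:=pq,\qquad G:=a_2-b_1,\qquad
\nu_+:=\frac{\sigma^2}{f(a_2)},\qquad \nu_-:=\frac{\sigma^2}{f(b_1)}.
\end{equation}
Let $-\alpha=-2.338\ldots$ be the largest zero of the Airy function $\Ai$, and let $A:=2^{4/3}\alpha$. With $t=\log T$, the formula gives
\begin{equation}\label{eq:critical}
\Reg(T,\lfloor qT\rfloor;F)
=\frac{\nu_++\nu_-}{32}\Bigl(t^2+\frac{3A}{2}t^{4/3}-6t\log t+\frac{2A^2}{5}t^{2/3}\Bigr)
+C_F\,t+O(t^{1/3}\log t),
\end{equation}
where, with $\gamma_{\mathrm E}$ denoting Euler's constant,
\[
C_F:=\sum_\pm\frac{\nu_\pm}{16}\Bigl(2-\gamma_{\mathrm E}+\log\frac{4\sigma^2G^2}{\pi\nu_\pm^2}\Bigr).
\]
For the two-uniform mixture with lower and upper intervals of lengths $L_-$ and $L_+$, we have $\nu_+=pL_+$ and $\nu_-=qL_-$. The sharp constant in Zhang's theorem is therefore
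\[
\lim_{T\to\infty}\frac{\Reg(T,\lfloor qT\rfloor;F)}{(\log T)^2}=\frac{pL_++qL_-}{32}.
\]
The width of the gap does not affect the three largest terms of \eqref{eq:critical}. Table~\ref{tab:summary} compares our results with the earlier bounds.

\begin{table}[ht]
\centering
\caption{Known bounds and new asymptotics, with $t=\log T$. The upper bounds are from \citet{BKK} and \citet{JMZ}. The lower bound is from \citet{Zhang} and concerns the two-uniform mixture.}
\label{tab:summary}
\small
\begin{tabular}{llll}
\toprule
Capacity & Known upper & Known lower & New result\\
\midrule
$\lfloor qT\rfloor$ & $O(t^2)$ & $\Omega(t^2)$ & five exact terms, Corollary~\ref{cor:critical}\\
$qT\mp T^{\gamma}$, $\frac12<\gamma<1$ & $O(t^2)$ & -- & $\sim\frac14\nu_\pm(1-\gamma)^2t^2$, Corollary~\ref{cor:profile}(a)\\
worst $k$ & $O(t^2)$ & $\Omega(t^2)$ & $\sim\frac1{16}\max\{\nu_+,\nu_-\}t^2$, Corollary~\ref{cor:profile}(b)\\
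every $k$ & $O(t^2)$ & -- & error $O(\log\log T)$, Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Sharp bounds by Bellman certificates}

We use the certificate method of \citet{Zhang}: a function that satisfies the Bellman recursion as an inequality bounds the true solution. The certificate in that paper is multiplied by a small constant so that a positive source term can absorb its drift. A sharp result leaves no room for this step, so we need a function that nearly satisfies the recursion with equality.

The following informal picture explains the construction; the proofs do not rely on it. With $s$ arrivals and $c$ slots left, let $t=\log s$ and $x=(qs-c)/(\sigma\sqrt s)$. While the acceptance threshold lies in the gap, $x$ drifts away from zero at rate $|x|/2$ per unit of logarithmic time. Moving the threshold into the support pays only when the sign of the imbalance is very unlikely to reverse, which happens at $|x|\approx\sqrt t$. Past this boundary, an inward correction $v$ to the drift adds regret at a rate of about $\frac12\nu_\pm(|x|-v)^2$. Staying next to the boundary requires $v=|x|/2$ and costs $\nu_\pm t/8$, which integrates to $\nu_\pm t^2/16$. From the critical capacity, each side is reached with probability one half. The term $t^{4/3}$ is the additional price of keeping a diffusion close to a boundary that it should not cross.

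Our certificate accordingly has two main pieces on each side. Inside the boundary it solves a heat equation. Outside, it is built from the logarithm of an Airy function. We join the pieces with matching first derivatives, and we treat the contribution of order $\sqrt s$ by an exact binomial identity. Near the boundary, the Bellman residual is then $O(1/(s\log s))$, which sums to $O(\log\log T)$. A third, simpler piece covers capacities far from $qs$.

\subsection{Additional related literature}

\citet{Lueker} bounds online and offline values by explicit envelopes, and \citet{VBG} use Bellman inequalities to prove regret upper bounds. The idea of keeping the threshold in the gap throughout a band of width of order $\sqrt{s\log s}$ is due to \citet{BKK}. We use it, together with the compensated coupling of \citet{VB}, for a crude boundary estimate. The convex residual $\Delta$ below and the comparison argument come from \citet{Zhang}. That paper also uses a Gaussian average as the core of a certificate, in its treatment of densities that vanish at the gap.

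The analytic tools are classical. We use the logarithmic (Hopf--Cole) transformation of a control problem with quadratic cost \citep{FS} and Langer's change of variables at a turning point \citep[Chapter~11]{Olver}. Airy functions are well known to describe Brownian motion near a curved barrier \citep{Groeneboom,FerrariSpohn}. Survival rates of the Ornstein--Uhlenbeck process are linked to zeros of Hermite functions; see \citet{MKC}. The function $g$ that locates our boundary is the beginning of the classical Airy-type expansion for the square of the largest Hermite zero \citep{Gatteschi}.

\subsection{Organization}

Section~\ref{sec:model} fixes the assumptions and notation. Section~\ref{sec:framework} contains the recursions and the comparison principle. Section~\ref{sec:gapped} constructs and verifies the certificates, and ends with the main theorem and its corollaries. Appendix~\ref{app:standard} records binomial, Gaussian, and Airy estimates. Appendix~\ref{app:series} gives the series calculation used to join the two pieces.

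\section{Model setup}\label{sec:model}

Throughout, $F$ has a density $f$ supported on $[a_1,b_1]\cup[a_2,b_2]$, where $0\le a_1<b_1<a_2<b_2$. On each of the two closed intervals, $f$ is strictly positive and $C^2$. We set $q:=\Prob(V\ge a_2)$ for $V\sim F$ and use the constants in \eqref{eq:constants}.

A state $(s,c)$ consists of the number of remaining arrivals and the remaining capacity, with $0\le c\le s$. Following \citet{Zhang}, we denote the optimal online value by $J_s(c)$, the expected prophet value by $\Phi_s(c)$, and their difference by $B_s^\star(c):=\Phi_s(c)-J_s(c)$. Thus $\Reg(T,k;F)=B_T^\star(k)$. The coordinates of a state are
\[
t:=\log s,\qquad x=x_s(c):=\frac{qs-c}{\sigma\sqrt s},\qquad y:=\frac cs.
\]
The \emph{side} of a state is $+$ if $x\ge0$ and $-$ otherwise. On the $+$ side capacity is scarce, and the relevant edge of the support is $a_2$. We omit the subscript $\pm$ when it is the side of the state under discussion.

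For $y\in[0,1]\setminus\{q\}$, let $Q(y)$ be the point of the support with $\Prob(V>Q(y))=y$. Define
\[
\Lambda(y):=\int_0^yQ(v)\dd v,\qquad
a(y):=-\tfrac12y(1-y)\Lambda''(y)=\frac{y(1-y)}{2f(Q(y))}.
\]
The function $\Lambda$ is strongly concave on $[0,1]$ and is $C^4$ on each of $[0,q]$ and $[q,1]$. Its slope drops from $a_2$ to $b_1$ at $q$.

We let $N_s\sim\mathrm{Bin}(s,q)$, and we let $Z$ be a standard normal variable with density $\phi$. Put $\Psi(x):=\Prob(Z>x)$ and $\psi(x):=\E(Z-x)_+=\phi(x)-x\Psi(x)$. The constant $C$ may change from line to line. It depends only on $F$, as do all implied constants. Asymptotic statements are for large $t$ and are uniform over the indicated ranges.

\section{Two-sided Bellman-certificate framework}\label{sec:framework}

\subsection{Online and offline values}

Let $h(\tau):=\E(V-\tau)_+=\max_{0\le y\le1}\{\Lambda(y)-y\tau\}$ and $\Delta(\tau):=h(\tau)-\Lambda(q)+q\tau$. The function $\Delta$ vanishes on the gap and has derivative $F-p$. Hence
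\begin{equation}\label{eq:Delta}
\Delta(\tau)=\frac{\sigma^2}{2\nu_+}(\tau-a_2)_+^2+\frac{\sigma^2}{2\nu_-}(b_1-\tau)_+^2
+O\bigl(\dist(\tau,[b_1,a_2])^3\bigr).
\end{equation}
For a candidate value function $\hJ$ and $1\le c<s$, put $\widehat\tau:=\hJ_{s-1}(c)-\hJ_{s-1}(c-1)$ and define the Bellman residual
\begin{align}
\calR_s(c;\hJ)&:=\E\max\{\hJ_{s-1}(c),\,V+\hJ_{s-1}(c-1)\}-\hJ_s(c)\notag\\
&=\hJ_{s-1}(c)+h(\widehat\tau)-\hJ_s(c)\label{eq:res-h}\\
&=\Lambda(q)+p\hJ_{s-1}(c)+q\hJ_{s-1}(c-1)-\hJ_s(c)+\Delta(\widehat\tau).\label{eq:res-Delta}
\end{align}
The online Bellman recursion says that $\calR_s(c;J)=0$. For $c\in\{0,s\}$ we have $J_s(c)=\Phi_s(c)=s\Lambda(y)$.

We measure both values against the reference function
\[
L_s(c):=s\Lambda(q)+a_2(c-qs)-G\,\E(c-N_s)_+.
\]
Conditioning on one Bernoulli trial, and differencing in $c$, give the exact identities
\begin{equation}\label{eq:L}
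\begin{aligned}
L_s(c)&=\Lambda(q)+pL_{s-1}(c)+qL_{s-1}(c-1),\\
L_{s-1}(c)-L_{s-1}(c-1)&=a_2-G\,\Prob(N_{s-1}<c)=b_1+G\,\Prob(N_{s-1}\ge c).
\end{aligned}
\end{equation}

\begin{lemma}[Prophet value]\label{lem:prophet}
If $|x|\le2t^4$, then $\Phi_s(c)=L_s(c)-\frac12\nu x^2+O(1)$. If $|x|\ge t$, then $\Phi_s(c)=s\Lambda(y)+O(1)$.
\end{lemma}

\begin{proof}
Let $d(u):=\min\{c,su\}-\E\min\{c,\mathrm{Bin}(s,u)\}\ge0$. Counting the selected values above each level $v$ gives
\[
s\Lambda(y)-\Phi_s(c)=\int_0^\infty d(1-F(v))\dd v.
\]
The integrand vanishes outside $[a_1,b_2]$, and the gap contributes $Gd(q)$. The two support intervals contribute at most $(\min f)^{-1}\int_0^1d(u)\dd u$. A binomial variable with a uniformly distributed parameter is uniform on $\{0,\ldots,s\}$, so
\[
\int_0^1d(u)\dd u=\frac{c(c+1)}{2(s+1)}-\frac{c^2}{2s}\le\frac18.
\]
Thus $\Phi_s(c)=s\Lambda(y)-Gd(q)+O(1)$, where $d(q)=\E(c-N_s)_+-(c-qs)_+$. The first claim follows from the one-sided Taylor expansion
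\[
s\Lambda(y)=s\Lambda(q)+a_2(c-qs)-G(c-qs)_+-\tfrac12\nu x^2+O(|x|^3/\sqrt s).
\]
The second follows because Hoeffding's inequality gives $d(q)\le se^{-2\sigma^2x^2}$.
\end{proof}

\subsection{Bellman certificates}

Fix $s_0\ge3$, and let $\mathcal D$ be a set of states with $s>s_0$ and $1\le c<s$. Its boundary $\partial\mathcal D$ consists of those successors $(s-1,c)$ and $(s-1,c-1)$ of states $(s,c)\in\mathcal D$ that lie outside $\mathcal D$.

\begin{proposition}[Comparison principle]\label{prop:comparison}
Let $\varsigma\in\{1,-1\}$ and $M\ge0$. Suppose that $\varsigma\calR_s(c;\hJ)\ge-M/(s\log s)$ on $\mathcal D$. If the inequality
\[
\varsigma\bigl(\hJ_s(c)-J_s(c)\bigr)\le M\log\log s
\]
holds on $\partial\mathcal D$, then it holds on $\mathcal D$.
\end{proposition}

\begin{proof}
Use induction on $s$. The map $(v,w)\mapsto\E\max\{v,V+w\}$ is nondecreasing in each argument and commutes with adding a constant to both. For $(s,c)\in\mathcal D$, the bounds at the two successors therefore give
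\[
\varsigma\bigl(\hJ_s(c)-J_s(c)\bigr)\le M\log\log(s-1)+\frac{M}{s\log s}\le M\log\log s.\qedhere
\]
\end{proof}

\subsection{The boundary estimate}

To check the boundary condition we need only the known upper bound of \citet{BKK}. Here is a short proof in our setting.

\begin{lemma}[Crude regret bound]\label{lem:crude}
For all $s\ge2$ and all $c$, we have $0\le B_s^\star(c)\le C(\log s)^2$.
\end{lemma}

\begin{proof}
The prophet dominates every policy, so $B^\star\ge0$. Let $1\le c<s$, and let $H$ be the $c$-th largest of $s-1$ values. Then $\E H=\Phi_{s-1}(c)-\Phi_{s-1}(c-1)$. One more value $V$ raises the top-$c$ sum by $(V-H)_+$, so $\Phi_s(c)=\Phi_{s-1}(c)+\E h(H)$. Using a threshold $\tau$ with acceptance probability $u$ for one step gives
\[
B_s^\star(c)\le uB^\star_{s-1}(c-1)+(1-u)B_{s-1}^\star(c)+\E\int_\tau^H(F(v)-F(\tau))\dd v.
\]
The variable $\xi:=1-F(H)$ has a beta distribution with mean $y$ and variance at most $1/(4s)$. The integral is at most $C(\xi-u)^2+G|u-q|\1\{q\text{ lies between }u\text{ and }\xi\}$.

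If $|y-q|\le2\sqrt{t/s}$, take $u=q$. Otherwise take $u=y$. In the latter case the indicator has expectation $O(1/s)$, by Hoeffding's inequality and the identity $\Prob(\xi\le q)=\Prob(N_{s-1}\ge c)$. In both cases the expected integral is $O(t/s)$. Summing over $s$ proves the bound.
\end{proof}

\section{Distributions with a support gap}\label{sec:gapped}

We use the differential operators
\[
\calL u:=u_t-\tfrac12u_{xx}-\tfrac12xu_x,\qquad \calM u:=\calL u+\tfrac12(u_x)_+^2,
\]
\[
\calN W:=\calL W+\sum_\pm\frac1{2\nu_\pm}\bigl(\pm W_x-G\sigma e^{t/2}\Psi(\pm x)\bigr)_+^2.
\]
We will show that the candidate $L_s(c)-W(t,x)$ has Bellman residual close to $\calN W/s$. The operator $\calM$ is the normalized form of $\calN$ on one side.

\subsection{Candidate certificate}

Fix a side, and set
\[
K:=\frac{G\sigma}{\nu},\qquad \kappa:=\log\frac{8K^2}{\pi},\qquad
g(\mu):=\mu-A\mu^{1/3}+\frac{A^2}5\mu^{-1/3}.
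\]
For $t$ above a large constant $t_0$, let $\mu=\mu(t)$ be the largest root of
\begin{equation}\label{eq:mu}
g(\mu)+2\log\mu=t+\kappa.
\end{equation}
Define
\[
\ell(t):=\sqrt{g(\mu(t))},\qquad \rho(t):=\sqrt{\mu(t)-4},\qquad \Theta(t):=\frac18\int_{t_0}^t\mu(v)\dd v.
\]
The curve $|x|=\ell(t)$ is the boundary described in the introduction. Equation \eqref{eq:mu} is equivalent to
\begin{equation}\label{eq:ell}
Ke^{t/2}\phi(\ell)=\mu/4.
\end{equation}
Next define $P$ and $S$, for large arguments, by
\begin{equation}\label{eq:PS}
P\bigl(t+\log\ell(t)^2\bigr):=\Theta(t),\qquad
S\Bigl(t-\log\frac{\mu(t)}4\Bigr):=\Theta(t)-\frac{\ell(t)^2}4-\frac{\mu(t)}8.
\end{equation}
Extend both to smooth functions on $\R$ that vanish on $(-\infty,0]$. The choices of $t_0$ and of the extensions change $\Theta$, $P$, and $S$ only by bounded amounts.

\begin{lemma}[Profile bounds]\label{lem:profile}
\leavevmode
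\begin{enumerate}[label=(P\arabic*),leftmargin=3em]
\item We have $\mu\sim\ell^2\sim\rho^2\sim t$, $(\ell^2)'=1+O(1/t)$, $\mu'=1+O(t^{-2/3})$, and $\mu^{(j)}=O(t^{1/3-j})$ for $j\ge2$.
\item $8\Theta(t)=\frac12t^2+\frac34At^{4/3}-2t\log t+(2+\kappa)t+\frac15A^2t^{2/3}+O(t^{1/3}\log t)$.
\item Both $P'(t)$ and $S'(t)$ equal $t/8+O(t^{1/3})$, and each higher derivative of $P$ and $S$ is bounded on $\R$. Moreover, $P(t)=\Theta(t)-\frac18t\log t+O(t^{1/3}\log t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Differentiating \eqref{eq:mu} gives $\mu'=1/(g'(\mu)+2/\mu)$. Repeated differentiation and the identity $\ell^2=t+\kappa-2\log\mu$ yield (P1). Substituting $\mu=t+At^{1/3}+O(\log t)$ back into \eqref{eq:mu} gives
\[
\mu=t+At^{1/3}-2\log t+\kappa+\tfrac2{15}A^2t^{-1/3}+O(t^{-2/3}\log t),
\]
and integration gives (P2).

The two changes of variable in \eqref{eq:PS} have first derivative $1+O(1/t)$ and $j$-th derivative $O(t^{-j})$ for $j\ge2$. They are therefore invertible for large $t$, and their inverses obey the same bounds. The chain rule gives the derivative estimates in (P3). Finally, $P(t)=\Theta(t-\log t+O(t^{-1}\log t))$, and Taylor's theorem gives the last claim.
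\end{proof}

\paragraph{The inner piece.}
Using the functions $P_\pm$ of both sides, define for $x\in\R$
\begin{equation}\label{eq:U}
U(t,x):=\sum_\pm\nu_\pm\E\Bigl[P_\pm\bigl(t+\log(x+Z)^2\bigr)\1\{\pm(x+Z)>0\}\Bigr].
\end{equation}
This is the expectation of a fixed smooth function of $e^{t/2}(x+Z)$, so Gaussian integration by parts gives $\calL U=0$. Direct differentiation gives $\calL(e^{t/2}\psi)=0$. On the side $\pm$, put
\[
\uin(t,x):=Ke^{t/2}\psi(x)+\nu^{-1}U(t,\pm x)\quad(x\ge0),\qquad \eta(t):=\uin_x(t,\ell(t)).
\]

\paragraph{The outer piece.}
For $z\ge1$, define $Y(z)$ by
\begin{equation}\label{eq:Y}
\tfrac23Y^{3/2}=\tfrac12\int_1^z\sqrt{v^2-1}\dd v=\tfrac14\bigl(z\sqrt{z^2-1}-\arccosh z\bigr).
\end{equation}
Near $z=1$, this gives convergent power series in $w=z^2-1$:
\begin{equation}\label{eq:Yseries}
Y=2^{-4/3}\bigl(w-\tfrac15w^2+O(w^3)\bigr),\qquad
Y'(z)/z=2^{-1/3}\bigl(1-\tfrac25w+O(w^2)\bigr).
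\end{equation}
So $Y$ extends analytically to $[z_0,\infty)$ for some $z_0<1$. On this interval, $YY'^2=(z^2-1)/4$, $Y'\asymp z^{1/3}$, and $Y^{(j)}=O(z^{4/3-j})$. Define $X$ by $X(1)=0$ and $X'=z-\frac43Y/Y'$. By \eqref{eq:Y}, $X(z)=\frac12(\arccosh z)^2$ for $z\ge1$.

For $x\ge\ell(t)$, set
\[
z:=x/\rho,\qquad \zeta(t,x):=\rho^{4/3}Y(z),\qquad \chi(t,x):=\tfrac12\log Y'(z)+\tfrac12\mu'X(z).
\]
Since $\mu'=2\rho\rho'$, we have $\zeta_t=-\rho'X'\zeta_x$ and $\chi_x=\zeta_{xx}/(2\zeta_x)+\rho'X'$. Hence
\begin{equation}\label{eq:langer}
\zeta\zeta_x^2=\tfrac14(x^2-\rho^2),\qquad \zeta_t-\tfrac12\zeta_{xx}+\chi_x\zeta_x=0.
\end{equation}
Let $\Gamma$ be the local analytic inverse of $\Ai/\Ai'$ with $\Gamma(0)=-\alpha$. Put
\begin{equation}\label{eq:eps}
\eps(t):=\frac{\zeta_x(t,\ell)}{\ell/2+\chi_x(t,\ell)-\eta},\qquad
\delta(t):=\Gamma(\eps)-\zeta(t,\ell).
\end{equation}
Lemma~\ref{lem:match} shows that $\eps$ is small and positive, so $\delta$ is well defined and $\zeta+\delta>-\alpha$ for $x\ge\ell$. The outer piece is
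\[
\uout(t,x):=\beta(t)+\tfrac14x^2+\chi(t,x)-\log\Ai\bigl(\zeta(t,x)+\delta(t)\bigr),
\]
where
\begin{equation}\label{eq:beta}
\beta(t):=\uin(t,\ell)-\tfrac14\ell^2-\chi(t,\ell)+\log\Ai(\Gamma(\eps)).
\end{equation}

\paragraph{Joining the pieces.}
Let $u=\uin$ for $0\le x\le\ell$ and $u=\uout$ for $x\ge\ell$. At $x=\ell$, the values agree by \eqref{eq:beta} and the $x$-derivatives agree by \eqref{eq:eps}. Differentiating along the curve shows that the $t$-derivatives agree as well. Thus $u$ is $C^1$. Finally, define
\[
W(t,\pm x):=\nu_\pm\bigl(u_\pm(t,x)-K_\pm e^{t/2}\psi(x)\bigr)\qquad(x\ge0).
\]
On $[-\ell_-,\ell_+]$ we have $W=U$, so $W$ is smooth at $x=0$. To describe its value outside this interval, we write, for $\ell\le x\le2t^4$,
\begin{equation}\label{eq:Xi}
\vartheta:=\arccosh\max\{1,x/\rho(t)\},\qquad
\Xi(t,x):=\Theta(t-2\vartheta)-\tfrac14\ell(t)^2-\tfrac14x^2(1-\tanh\vartheta).
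\end{equation}

\subsection{Residual and perturbation estimates}

\begin{lemma}[Inner piece]\label{lem:inner}
We have
\[
\uin(t,\ell)=\Theta+O(1),\qquad \frac{\mathrm d}{\mathrm dt}\uin(t,\ell(t))=\frac\mu8+O(1/t),\qquad |\eta|+|\eta'|=O(t^{-1/2}).
\]
Moreover, $\calM\uin=O(1/t)$ for $0\le x\le\ell$.
\end{lemma}

\begin{proof}
Write $\widetilde U(t,x):=\nu^{-1}U(t,\pm x)$. For $\sqrt t/3\le x\le2\sqrt t$, Lemma~\ref{lem:smoothing} and (P3) give
\begin{equation}\label{eq:Uder}
\begin{gathered}
\widetilde U=P+O(1),\qquad \widetilde U_t=P'+O(1/t),\qquad \widetilde U_x=2P'/x+O(t^{-1/2}),\\
\widetilde U_{xx}=O(1),\qquad \widetilde U_{xt}=O(t^{-1/2}),
\end{gathered}
\end{equation}
with $P$ and $P'$ evaluated at $t+\log x^2$. At $x=\ell$, \eqref{eq:PS} and (P1) give $P=\Theta$ and
\[
P'=\frac{\mu/8}{1+(\ell^2)'/\ell^2}=\frac\mu8(1-\ell^{-2})+O(1/t).
\]
Now use \eqref{eq:ell}, the Mills expansions \eqref{eq:mills}, and $\ell'=1/(2\ell)+O(t^{-3/2})$. At $x=\ell$ we obtain
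\begin{align*}
\uin&=\frac\mu4\frac{\psi(\ell)}{\phi(\ell)}+\Theta+O(1)=\Theta+O(1),\\
\uin_t&=\frac\mu8\frac{\psi(\ell)}{\phi(\ell)}+P'+O(1/t)=\frac\mu8+O(1/t),\\
\eta&=-\frac\mu4\frac{\Psi(\ell)}{\phi(\ell)}+\frac{2P'}\ell+O(t^{-1/2})=O(t^{-1/2}),\\
\eta'&=\uin_{xt}+\ell'\uin_{xx}=\frac\mu4\Bigl(\ell'-\frac{\Psi(\ell)}{2\phi(\ell)}\Bigr)+O(t^{-1/2})=O(t^{-1/2}).
\end{align*}
The total derivative of $\uin$ along the curve is $\uin_t+\ell'\eta=\mu/8+O(1/t)$.

Since $\calL\uin=0$, it remains to show that $\uin_x\le Ct^{-1/2}$ on $[0,\ell]$. For $x\le\sqrt t/3$, we have $Ke^{t/2}\Psi(x)\ge e^{t/3}$, while differentiating the Gaussian kernel gives $\widetilde U_x=O(t^2)$. So $\uin_x<0$ there. For $\sqrt t/3\le x\le\ell$, we have $\uin_{xx}=Ke^{t/2}\phi(x)+O(1)\ge\mu/4-C>0$. Hence $\uin_x\le\eta$ on this interval.
\end{proof}

\begin{lemma}[Matching parameters]\label{lem:match}
We have $\eps\asymp t^{-1/3}$ and $|\delta|+|\delta'|=O(t^{-4/3})$. Also,
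\[
\beta=\Theta-\tfrac14\ell^2+O(\log t),\qquad \beta'=\tfrac14+\tfrac18\rho^2+O(1/t).
\]
\end{lemma}

\begin{proof}
Write $\eps=\eps_0/(1+\eps_1)$, where $\eps_0:=2\zeta_x(t,\ell)/\ell$ and $\eps_1:=2(\chi_x(t,\ell)-\eta)/\ell$. By (P1), the ratio $\ell/\rho$ tends to $1$ and has derivative $O(1/t)$. So $\chi(t,\ell)$ and $\rho\chi_x(t,\ell)$ are bounded, with total derivatives $O(1/t)$. With Lemma~\ref{lem:inner}, this gives $|\eps_1|+|\eps_1'|=O(1/t)$.

Lemma~\ref{lem:series} shows that $\eps_0\asymp t^{-1/3}$ and $\eps_0'=O(t^{-4/3})$. Hence $\eps\asymp t^{-1/3}$ and $\eps'=O(t^{-4/3})$, and $\Gamma(\eps)-\Gamma(\eps_0)$ and its derivative are $O(t^{-4/3})$. The same lemma gives this bound for $\Gamma(\eps_0)-\zeta(t,\ell)$ and its derivative. Adding the two differences proves the claim about $\delta$.

Finally, $\Ai(\Gamma(\eps))\asymp\eps$, and the derivative of its logarithm is $\Gamma'(\eps)\eps'/\eps=O(1/t)$. Inserting these estimates and Lemma~\ref{lem:inner} into \eqref{eq:beta} gives the value of $\beta$, and also $\beta'=\mu/8-1/4+O(1/t)$. Since $\mu=\rho^2+4$, the proof is complete.
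\end{proof}

\begin{lemma}[Outer piece]\label{lem:outer}
For $\ell\le x\le2t^4$, the following estimates hold.
\begin{enumerate}[label=(O\arabic*),leftmargin=3em]
\item $\uout_x\ge-Ct^{-1/2}$. If $x\ge2\sqrt t$, then $\uout_x-x/2\ge x/3$.
\item $\calM\uout=O(z^{2/3}/t)$.
\item $\uout-\frac12x^2=\Xi(t,x)+O(\log t+z^{2/3}/t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m:=-\Ai'/\Ai$, evaluated at $\zeta+\delta$. This argument is at least $\Gamma(\eps)$, and $\Gamma(\eps)+\alpha\asymp t^{-1/3}$. The bounds on $Y$ and $X$, together with \eqref{eq:airy}, give
\begin{equation}\label{eq:sizes}
|m|+\zeta_x^2=O(t^{1/3}z^{2/3}),\qquad \chi_x^2+|\chi_{xx}|=O(1/t),\qquad \chi_t=O\bigl(\log^2(2+z)/t\bigr).
\end{equation}

\emph{Proof of (O1).} We have $\uout_x=x/2+\chi_x+m\zeta_x$, which is positive if $m\ge0$. Suppose that $m<0$. Then $\zeta+\delta<0$, so $z=1+o(1)$. By \eqref{eq:Yseries}, $\zeta_x/x$ is decreasing in $x$ in this range. Also $m\ge-1/\eps$, because $m$ is increasing. Therefore
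\[
m\zeta_x\ge-\frac x\ell\,\frac{\zeta_x(t,\ell)}{\eps}=-\frac x2+O(t^{-1/2}),
\]
which proves the first bound. If $x\ge2\sqrt t$, then $\zeta\to\infty$, and \eqref{eq:langer} gives $m\zeta_x=(\frac12+o(1))\sqrt{x^2-\rho^2}$. The second bound follows because $\sqrt3/4>1/3$.

\emph{Proof of (O2).} For a function of the form $x^2/4+v$, direct differentiation gives
\[
\calL(\tfrac14x^2+v)+\tfrac12(\tfrac12x+v_x)^2=v_t-\tfrac12v_{xx}+\tfrac12v_x^2-\tfrac14-\tfrac18x^2.
\]
For $v=\uout-x^2/4$, we have $v_x=\chi_x+m\zeta_x$ and $v_{xx}=\chi_{xx}+m\zeta_{xx}+(m^2-\zeta-\delta)\zeta_x^2$. The terms in $m^2$ cancel. Using both identities in \eqref{eq:langer}, we find
\[
\calL\uout+\tfrac12(\uout_x)^2
=\bigl(\beta'-\tfrac14-\tfrac18\rho^2\bigr)
+\bigl(\chi_t-\tfrac12\chi_{xx}+\tfrac12\chi_x^2\bigr)
+\bigl(m\delta'+\tfrac12\delta\zeta_x^2\bigr).
\]
Each bracket is $O(z^{2/3}/t)$, by Lemma~\ref{lem:match} and \eqref{eq:sizes}. By (O1), replacing $(\uout_x)^2$ with $(\uout_x)_+^2$ changes the left side by $O(1/t)$.

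\emph{Proof of (O3).} The Airy asymptotics, the bound on $\delta$, and \eqref{eq:Y} give
\[
-\log\Ai(\zeta+\delta)=\tfrac23\zeta_+^{3/2}+O(\log t+z^{2/3}/t),\qquad
\tfrac23\zeta_+^{3/2}=\tfrac14(x^2\tanh\vartheta-\rho^2\vartheta).
\]
Moreover, $\vartheta=O(\log t)$ and $\chi=\frac14\mu'\vartheta^2+O(\log t)$. By Taylor's theorem and (P1),
\[
\Theta(t-2\vartheta)=\Theta(t)-\tfrac14\rho^2\vartheta+\tfrac14\mu'\vartheta^2+O(\log t).
\]
Combining these formulas with the value of $\beta$ proves (O3).
\end{proof}

The error in (O2) grows with $z$. We absorb it with a perturbation that will also enforce the boundary condition. Fix a smooth nondecreasing function $\omega$ with $\omega=0$ on $(-\infty,2]$ and $\omega'=1$ on $[3,\infty)$. For $\varsigma\in\{1,-1\}$, put
\[
\Pi(t,x):=t^{-1}\omega(|x|/\sqrt t),\qquad W^\varsigma:=W+\varsigma\nu\Pi,
\]
where $\nu$ is taken on the side of $x$.

\begin{lemma}[Upper and lower profiles]\label{lem:barrier}
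On $|x|\le2t^4$, the function $W^\varsigma$ has the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=3em]
\item It is $C^1$. On each of the three closed regions separated by the curves $x=\pm\ell_\pm(t)$, it is smooth, and its partial derivatives of order at most three are $O(t^C)$.
\item The jump of $W^\varsigma_{xx}$ across each curve is $O(1/t)$.
\item $\varsigma\calN W^\varsigma\ge-C/t$, with either one-sided second derivative on the curves.
\end{enumerate}
\end{lemma}

\begin{proof}
The $C^1$ property was shown above. The $x$-derivatives of $U$ are $O(t^2)$, by differentiation of the Gaussian kernel. The equation $\calL U=0$ then bounds the remaining derivatives by powers of $t$. For $x\ge\ell$, \eqref{eq:ell} gives $e^{t/2}\phi(x)=O(t)$, so each derivative of $e^{t/2}\psi$ is $O(t^C)$. By the chain rule and $\eps\asymp t^{-1/3}$, the same holds for $\eta$, $\eps$, $\delta$, and $\beta$. Derivatives of $\log\Ai$ are polynomials in $m$ and its argument, so \eqref{eq:sizes} completes the proof of (i).

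At $x=\ell$, both $\calM\uin$ and $\calM\uout$ are $O(1/t)$, the first derivatives agree, and $\Pi$ vanishes nearby. This proves (ii).

For (iii), take $x\ge0$; the other side follows by reflection. The minus term in $\calN$ vanishes, because $W^\varsigma_x=O(t^C)$ and $\Psi(-x)\ge1/2$. Since $\nu K=G\sigma$, it follows that $\calN W^\varsigma=\nu\calM(u+\varsigma\Pi)$. For $x\le2\sqrt t$, this is $O(1/t)$ by Lemma~\ref{lem:inner} and (O2). For $v:=x/\sqrt t\ge2$, (O1) shows that $u_x$ and $u_x+\varsigma\Pi_x$ are positive. Hence
\begin{align*}
\varsigma\calM(u+\varsigma\Pi)
&=\varsigma\calM u+(u_x-\tfrac12x)\Pi_x+\Pi_t-\tfrac12\Pi_{xx}+\tfrac12\varsigma\Pi_x^2\\
&\ge\frac1t\Bigl(\frac{v\omega'(v)}3-Cv^{2/3}-\frac{Cv}t\Bigr).
\end{align*}
For large $t$, the last bracket is bounded below uniformly in $v\ge2$.
\end{proof}

\subsection{Deterministic finite differences}

Our two certificates are $\hJ^\varsigma_s(c):=L_s(c)-W^\varsigma(\log s,x_s(c))$.

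\begin{lemma}[Discrete residual]\label{lem:discrete}
If $|x|\le t^4$, then $s\,\calR_s(c;\hJ^\varsigma)=\calN W^\varsigma(t,x)+O(1/t)$.
\end{lemma}

\begin{proof}
We drop the superscript $\varsigma$ and put $t':=\log(s-1)$. Let $x+\xi$ equal $x_{s-1}(c)$ with probability $p$ and $x_{s-1}(c-1)$ with probability $q$. These two values are $(\sigma\sqrt s\,x-q)/(\sigma\sqrt{s-1})$ and $(\sigma\sqrt s\,x+p)/(\sigma\sqrt{s-1})$. Therefore
\[
|\xi|=O(s^{-1/2}),\qquad \E\xi=\frac x{2s}+O(t^Cs^{-2}),\qquad \E\xi^2=\frac1s+O(t^Cs^{-2}).
\]
By \eqref{eq:res-Delta} and \eqref{eq:L},
\[
\calR_s(c;\hJ)=W(t,x)-\E W(t',x+\xi)+\Delta(\widehat\tau).
\]

\emph{The drift.} Lemma~\ref{lem:barrier}(i) shows that $W_t$ and $W_x$ are Lipschitz near $(t,x)$, with constant $O(t^C)$. So $W(t',x+\xi)=W(t,x+\xi)-W_t(t,x)/s+O(t^Cs^{-3/2})$. By parts (i) and (ii) of that lemma, $W_{xx}(t,\cdot)$ varies by $O(1/t)$ between $x$ and $x+\xi$. Taylor's formula with integral remainder now gives
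\[
s\bigl(W(t,x)-\E W(t',x+\xi)\bigr)=\calL W(t,x)+O(1/t).
\]

\emph{The threshold.} The two values of $\xi$ differ by $1/(\sigma\sqrt{s-1})$. From \eqref{eq:L} and \eqref{eq:cramer}, we get
\[
\sigma\sqrt s\,(\widehat\tau-a_2)=W_x-G\sigma\sqrt s\,\Psi(x)\bigl(1+O(t^Cs^{-1/2})\bigr)+O(t^Cs^{-1/2}).
\]
If $G\sigma\sqrt s\,\Psi(x)\ge2|W_x|+2$, then this quantity and $W_x-G\sigma\sqrt s\,\Psi(x)$ are both negative. Otherwise, both are $O(t^C)$ and they differ by $O(t^Cs^{-1/2})$. In either case,
\[
\sigma\sqrt s\,(\widehat\tau-a_2)_+=\bigl(W_x-G\sigma\sqrt s\,\Psi(x)\bigr)_++O(t^Cs^{-1/2})=O(t^C).
\]
The same argument applies to $(b_1-\widehat\tau)_+$, with $-W_x$ and $\Psi(-x)$ in place of $W_x$ and $\Psi(x)$. By \eqref{eq:Delta}, $s\Delta(\widehat\tau)=\calN W-\calL W+O(t^Cs^{-1/2})$. Adding the drift proves the lemma.
\end{proof}

\subsection{Certificate verification}

\begin{proposition}[Central band]\label{prop:central}
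If $|x|\le t^{3/2}$, then $B^\star_s(c)=W(t,x)-\frac12\nu x^2+O(\log t)$. In particular,
\[
B_s^\star(c)=O(\log t)+
\begin{cases}
U(t,x)-\frac12\nu x^2,&|x|\le\ell(t),\\
\nu\,\Xi(t,|x|),&\ell(t)<|x|\le t^{3/2}.
\end{cases}
\]
\end{proposition}

\begin{proof}
Take $s_0$ large and let $\mathcal D:=\{s>s_0,\ |x|\le t^4\}$. Lemmas~\ref{lem:barrier} and~\ref{lem:discrete} give $\varsigma\calR_s(c;\hJ^\varsigma)\ge-C/(st)$ on $\mathcal D$. By Lemma~\ref{lem:prophet},
\begin{equation}\label{eq:difference}
\varsigma\bigl(\hJ^\varsigma_s(c)-J_s(c)\bigr)
=\varsigma\bigl(B_s^\star(c)+\tfrac12\nu x^2-W\bigr)-\nu\Pi+O(1).
\end{equation}
For $|x|\ge\ell$, \eqref{eq:ell} and \eqref{eq:mills} give $Ke^{t/2}\psi(|x|)=O(1)$, so $W=\nu\uout(t,|x|)+O(1)$.

A boundary state has either $s=s_0$ or $t^4<|x|\le2t^4$. There are finitely many states of the first kind, and they are covered by enlarging $M$ in Proposition~\ref{prop:comparison}. At a state of the second kind, $x^2(1-\tanh\vartheta)=\frac12\rho^2(1+e^{-2\vartheta})$, so $\Xi=O(t^2)$. By (O3) and Lemma~\ref{lem:crude}, the bracket on the right of \eqref{eq:difference} is $O(t^2)$. Since $\Pi\ge\frac12t^{5/2}$ at these states, \eqref{eq:difference} is negative there.

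Proposition~\ref{prop:comparison} now shows that \eqref{eq:difference} is at most $C\log t$ throughout $\mathcal D$, for both signs $\varsigma$. For $|x|\le t^{3/2}$ we have $\Pi=O(1)$, which gives the first claim. The two cases follow from the definition of $W$ and from (O3).
\end{proof}

\begin{proposition}[Distant capacities]\label{prop:far}
If $|x|>t^{3/2}$, then
\[
B^\star_s(c)=a(y)\log x^2+\nu S(t-\log x^2)+O(\log t).
\]
\end{proposition}

\begin{proof}
Put $d:=|y-q|$ and $r(y):=\log(\sigma^2/d^2)$, so that $r(y)=t-\log x^2$. We use the certificate
\[
\hJ_s(c):=s\Lambda(y)-D(t,y),\qquad D(t,y):=a(y)\bigl(t-r(y)\bigr)+\nu S(r(y)),
\]
on $\mathcal D:=\{s>s_0,\ 1\le c<s,\ |x|>t^{3/2}\}$. Here $\log\sigma^2\le r\le t$, so (P3) gives $D_y=O(t/d)$ and $D_{yy}=O(t/d^2)$.

\emph{The residual.} Let $y'$ equal $(c-1)/(s-1)$ with probability $y$, and $c/(s-1)$ otherwise. Then $y'$ has mean $y$ and variance $y(1-y)/(s-1)^2$. Also $|y'-y|=O(1/s)=o(d)$, so $y'$ and $y$ lie on the same side of $q$.

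The mean-value theorem gives $\widehat\tau=Q(y)+O(t/(sd))$. Strong concavity of $\Lambda$ gives
\[
0\le h(\widehat\tau)-\Lambda(y)+y\widehat\tau\le C(\widehat\tau-Q(y))^2.
\]
Hence, by \eqref{eq:res-h},
\begin{align*}
\calR_s(c;\hJ)={}&(s-1)\bigl(\E\Lambda(y')-\Lambda(y)\bigr)\\
&+\bigl(D(t,y)-\E D(\log(s-1),y')\bigr)+O\Bigl(\frac{t^2}{s^2d^2}\Bigr).
\end{align*}
The first term is $-a(y)/s+O(s^{-2})$, and the second is $a(y)/s+O(t/(s^2d^2))$. Since $s^2d^2=\sigma^2sx^2\ge\sigma^2st^3$, the residual is $O(1/(st))$.

\emph{The boundary.} The finitely many states with $s=s_0$ are again covered by enlarging $M$. If $c\in\{0,s\}$, then $a(y)=0$ and $r(y)=O(1)$, so $\hJ_s(c)-J_s(c)=O(1)$. Every other boundary state has $t^{3/2}-1\le|x|\le t^{3/2}$. At such a state, Lemma~\ref{lem:prophet} and Proposition~\ref{prop:central} give $s\Lambda(y)-J_s(c)=\nu\Xi(t,|x|)+O(\log t)$. We claim that, in this range,
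\begin{equation}\label{eq:overlap}
\Xi(t,|x|)=S(t-\log x^2)+O(\log t).
\end{equation}
To see this, let $t_1:=t-2\vartheta=t-O(\log t)$. Since $2\vartheta=\log(4x^2/\rho^2)+O(t^{-2})$,
\[
t_1-\log\frac{\mu(t_1)}4=t-\log x^2+O\Bigl(\frac{\log t}t\Bigr).
\]
By \eqref{eq:PS}, (P1), and (P3), it follows that
\[
S(t-\log x^2)=\Theta(t_1)-\tfrac14\ell(t)^2-\tfrac18\mu(t)+O(\log t).
\]
Also $x^2(1-\tanh\vartheta)=\frac12\rho^2(1+e^{-2\vartheta})=\frac12\mu+O(1)$, which proves \eqref{eq:overlap}. Since $a(y)\log x^2=O(\log t)$ at these states, $|\hJ-J|\le C\log t$ on $\partial\mathcal D$.

Proposition~\ref{prop:comparison}, applied with both signs, gives $J_s(c)=s\Lambda(y)-D(t,y)+O(\log t)$. Lemma~\ref{lem:prophet} completes the proof.
\end{proof}

\subsection{The regret asymptotics}

\begin{theorem}[Regret at every capacity]\label{thm:main}
Let $F$ satisfy the assumptions of Section~\ref{sec:model}. Put $t=\log T$ and $x=(qT-k)/(\sigma\sqrt T)$. Then, as $T\to\infty$, uniformly over $0\le k\le T$,
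\[
\Reg(T,k;F)=O(\log\log T)+
\begin{cases}
U(t,x)-\frac12\nu x^2,&|x|\le\ell(t),\\[1mm]
\nu\,\Xi(t,|x|),&\ell(t)<|x|\le t^{3/2},\\[1mm]
a(k/T)\log x^2+\nu S(t-\log x^2),&|x|>t^{3/2}.
\end{cases}
\]
The functions $S$, $U$, and $\Xi$ are defined in \eqref{eq:PS}, \eqref{eq:U}, and \eqref{eq:Xi}, and $\nu$, $\ell$, $\Xi$, and $S$ are taken on the side of $x$.
\end{theorem}

\begin{proof}
Apply Propositions~\ref{prop:central} and~\ref{prop:far} to the state $(T,k)$.
\end{proof}

\begin{corollary}[Critical capacity]\label{cor:critical}
The expansion \eqref{eq:critical} holds.
\end{corollary}

\begin{proof}
At $k=\lfloor qT\rfloor$ we have $x=O(T^{-1/2})$. Since $U_x=O(t^2)$, the regret is $U(t,0)+O(\log t)$. The sign of $Z$ is independent of $Z^2$, and $P_\pm''$ is bounded. Hence
\[
U(t,0)=\sum_\pm\frac{\nu_\pm}2\Bigl(P_\pm(t)+P_\pm'(t)\,\E\log Z^2\Bigr)+O(1).
\]
Now $\E\log Z^2=-\gamma_{\mathrm E}-\log2$. By (P2) and (P3), eight times the bracket equals
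\[
\tfrac12t^2+\tfrac34At^{4/3}-3t\log t+(2-\gamma_{\mathrm E}+\kappa_\pm-\log2)t+\tfrac15A^2t^{2/3}+O(t^{1/3}\log t).
\]
Finally, $\kappa_\pm-\log2=\log\bigl(4\sigma^2G^2/(\pi\nu_\pm^2)\bigr)$.
\end{proof}

\begin{corollary}[Dependence on the capacity]\label{cor:profile}
Use the notation of Theorem~\ref{thm:main}.
\begin{enumerate}[label=(\alph*),leftmargin=3em]
\item Uniformly over $0\le k\le T$,
\[
\Reg(T,k;F)=\frac{\nu_+\Psi(-x)+\nu_-\Psi(x)}{16}\Bigl(\log\frac T{1+x^2}\Bigr)^2+O(t^{4/3}).
\]
\item Let $*$ be a side with $\nu_*=\max\{\nu_+,\nu_-\}$. Then
\[
\max_k\Reg(T,k;F)=\nu_*\Bigl(\Theta_*(t)-\frac{1+\log4}8\,t\Bigr)+O(t^{1/3}\log t),
\]
where $\Theta_*$ has the expansion (P2). Every maximizer satisfies $|k-qT|\sim\frac12\sigma\sqrt{T\log T}$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) By (P3), both $P(r)$ and $S(r)$ equal $r^2/16+O(1+|r|^{4/3})$ for $r\ge\log\sigma^2$. In the first range of the theorem, the variable $\log(x+Z)^2$ has second moment $O(\log^2t)$. Expanding $P_\pm$ at $t$ in \eqref{eq:U} gives the claim there. In the second range, $\Xi=t^2/16+O(t^{4/3})$ and $\log(1+x^2)=O(\log t)$. In the third, $a(y)\log x^2=O(t)$, and the estimate for $S$ applies with $r=\log(T/x^2)$. In both of the last two ranges, $\Psi(|x|)\le e^{-t/3}$, so the claim follows.

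(b) Suppose that $\nu_+\ge\nu_-$; the other case is symmetric. If the inequality is strict, (a) rules out maximizers with $x<0$. If it is an equality, the two sides have the same profile functions and the argument below applies to each. So we may take $x\ge0$. In both cases, $\nu_-P_-\le\nu_+P_++C$ on $\R$.

In the first range, Taylor's theorem, Jensen's inequality, and (P3) give
\[
U(t,x)/\nu\le P(t)+\tfrac18t\log(1+x^2)+O(t^{1/3}\log t).
\]
By \eqref{eq:Uder}, this is an equality when $x\ge\sqrt t/3$. Writing $1+x^2=vt$, we obtain
\[
\Reg(T,k;F)/\nu\le\Theta(t)+t\bigl(\tfrac18\log v-\tfrac12v\bigr)+O(t^{1/3}\log t),
\]
with equality near $v=1/4$. The bracket is strictly concave and is maximized at $v=1/4$, where it equals $-(1+\log4)/8$. The spacing $1/(\sigma\sqrt T)$ of the values of $x$ has a negligible effect.

In the second range, $x^2(1-\tanh\vartheta)\ge\rho^2/2$, so $\Xi\le\Theta(t)-(\frac38-o(1))t$. In the third, the main term is at most $C(t-r)+\nu S(r)$ for some $r\in[\log\sigma^2,\,t-3\log t]$. By (P3), this expression is largest at the right endpoint, where \eqref{eq:overlap} reduces it to the bound for the second range. Since $1+\log4<3$, neither range contains a maximizer.
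\end{proof}

\section{Conclusion}\label{sec:conclusion}

For a smooth positive density on two separated intervals, we have determined the optimal regret at every capacity up to an additive $O(\log\log T)$. In particular, the log-squared lower bound of \citet{Zhang} becomes an asymptotic expansion with leading constant $(pL_++qL_-)/32$. Near the critical capacity, the formula depends on $F$ only through the upper mass, the gap width, and the densities at the two edges of the gap.

We do not claim that the remainder $O(\log\log T)$ is optimal. We also do not treat densities that vanish at the gap. In that case the nonlinearity in the Bellman equation is no longer quadratic, and the outer piece would need a different construction.

\appendix

\section{Binomial, Gaussian, and Airy estimates}\label{app:standard}

\subsection{Classical estimates}

We use Cram\'er's theorem in the following form \citep[Chapter~VIII]{Petrov}. Let $\Sigma_n$ be a sum of $n$ i.i.d.\ bounded centered variables with variance $\sigma^2$. Then
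\[
\Prob(\Sigma_n>v\sigma\sqrt n)=\Psi(v)\bigl(1+O((1+v^3)/\sqrt n)\bigr)
\qquad\text{uniformly for }0\le v\le n^{1/6}.
\]
Apply this to both tails of $N_{s-1}$, and take complements where needed. A shift of $O(s^{-1/2})$ in $v$ changes $\Psi(v)$ by a factor $1+O((1+|v|)s^{-1/2})$. Thus, for $|x|\le t^4$,
\begin{equation}\label{eq:cramer}
\frac{\Prob(N_{s-1}<c)}{\Psi(x)}=1+O(t^Cs^{-1/2}),\qquad
\frac{\Prob(N_{s-1}\ge c)}{\Psi(-x)}=1+O(t^Cs^{-1/2}).
\end{equation}
As $v\to\infty$, the expansion of Mills' ratio gives
\begin{equation}\label{eq:mills}
\Psi(v)/\phi(v)=v^{-1}+O(v^{-3}),\qquad \psi(v)/\phi(v)=v^{-2}+O(v^{-4}).
\end{equation}

The Airy function satisfies $\Ai''(v)=v\Ai(v)$. It is positive on $(-\alpha,\infty)$, its zero at $-\alpha$ is simple, and $\Ai'(0)<0$. As $v\to\infty$,
\[
-\log\Ai(v)=\tfrac23v^{3/2}+\tfrac14\log v+O(1),\qquad m(v):=-\Ai'(v)/\Ai(v)\sim\sqrt v;
\]
see \citet[Chapter~11]{Olver}. Since $(\Ai'^2-v\Ai^2)'=-\Ai^2$, it follows that for $v>-\alpha$,
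\begin{equation}\label{eq:airy}
m'(v)=m(v)^2-v=\frac{\int_v^\infty\Ai^2}{\Ai(v)^2}>0,\qquad
|m(v)|\le C\Bigl(\frac1{v+\alpha}+\sqrt{v+\alpha}\Bigr).
\end{equation}

\subsection{Gaussian smoothing}

\begin{lemma}\label{lem:smoothing}
For $\sqrt t/3\le x\le2\sqrt t$, $i\in\{0,1\}$, and $j\in\{0,1,2\}$,
\[
\partial_t^i\partial_x^j\Bigl[\nu_\pm^{-1}U(t,\pm x)-P_\pm(t+\log x^2)\Bigr]=O(t^{-i-j/2}).
\]
\end{lemma}

\begin{proof}
By symmetry, take the $+$ side. Apply the $t$-derivative first, which replaces $P_\pm$ by $P_\pm^{(i)}$ in \eqref{eq:U}. Then fix $t$ and split the integrand with a smooth cutoff in $w=x+Z$. Choose the cutoff to have bounded derivatives, to equal $0$ for $w\le\sqrt t/12$, and to equal $1$ for $w\ge\sqrt t/6$.

In the part supported on $w\le\sqrt t/6$, put the $x$-derivatives on the Gaussian kernel. This part is $O(e^{-t/100})$, because $|w-x|\ge\sqrt t/6$ and the integrand is polynomially bounded.

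In the other part, put the derivatives on the integrand. The event $|Z|>\sqrt t/6$ again contributes $O(e^{-t/100})$. On its complement, the integrand is $I(x+Z)$, where $I(w):=\partial_w^jP^{(i)}(t+\log w^2)$. By (P3), $I''(w)=O(t^{1-i}w^{-j-2})=O(t^{-i-j/2})$ there. Expand $I$ at $x$. The linear term has mean zero by symmetry, and the remainder has the stated size.
\end{proof}

\section{The matching expansion}\label{app:series}

\begin{lemma}\label{lem:series}
Let $\eps_0:=2\zeta_x(t,\ell)/\ell$. Then $\eps_0\asymp t^{-1/3}$ and $\eps_0'=O(t^{-4/3})$. The difference $\Gamma(\eps_0)-\zeta(t,\ell)$ and its derivative in $t$ are both $O(t^{-4/3})$.
\end{lemma}

\begin{proof}
The ratio $n:=\Ai/\Ai'$ satisfies $n'(v)=1-vn(v)^2$ and $n(-\alpha)=0$. So $n(-\alpha+v)=v+\frac13\alpha v^3+O(v^4)$, and
\[
\Gamma(\eps)=-\alpha+\eps-\tfrac13\alpha\eps^3+O(\eps^4).
\]
Put $\lambda:=\mu^{-1/3}$. Then $\ell^2=\mu(1-A\lambda^2+\frac15A^2\lambda^4)$ and $\rho^2=\mu(1-4\lambda^3)$. For $w:=\ell^2/\rho^2-1$, this gives
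\begin{align*}
w&=-A\lambda^2+4\lambda^3+\tfrac15A^2\lambda^4-4A\lambda^5+O(\lambda^6),\\
w-\tfrac15w^2&=-A\lambda^2+4\lambda^3-\tfrac{12}5A\lambda^5+O(\lambda^6).
\end{align*}
Since $\rho^{4/3}=\lambda^{-2}(1-\frac83\lambda^3+O(\lambda^6))$, the first series in \eqref{eq:Yseries} yields
\[
2^{4/3}\zeta(t,\ell)=-A+4\lambda+\tfrac4{15}A\lambda^3+O(\lambda^4).
\]
The second series yields
\[
\eps_0=2^{2/3}\rho^{-2/3}\bigl(1-\tfrac25w+O(w^2)\bigr)=2^{2/3}\bigl(\lambda+\tfrac25A\lambda^3\bigr)+O(\lambda^4).
\]
Using $A=2^{4/3}\alpha$, we obtain
\[
2^{4/3}\Gamma(\eps_0)=-A+4\lambda+\bigl(\tfrac85-\tfrac43\bigr)A\lambda^3+O(\lambda^4).
\]
Because $\frac85-\frac43=\frac4{15}$, the expansions of $\zeta(t,\ell)$ and $\Gamma(\eps_0)$ agree through order $\lambda^3$. All these quantities are analytic in $\lambda$ near zero, so the series may be differentiated term by term. The claims follow from $\lambda\asymp t^{-1/3}$ and $\lambda'=O(t^{-4/3})$.
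\end{proof}

\end{document}
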